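\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MI}{\mathcal I}
\newcommand{\law}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf 1}

\title{Asymptotic Value for Recursive Games in the Dark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a zero-sum recursive game with finite state space, compact action sets and continuous transitions has an asymptotic value when the players observe neither the state nor each other's actions. A uniform value need not exist. The result holds for every signalling structure with finitely many signals under which the mutual information between the two private histories, given the public history, stays bounded. Its main ingredient is a regularity lemma. It shows that Mertens' equicontinuity problem, which has a negative answer in general, has a positive answer for information structures with bounded mutual information.
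\end{abstract}

\noindent\textbf{OR/MS Subject Classification}. Games/group decisions: stochastic.

\section{Introduction}

Recursive games go back to Everett \cite{Ev}. We consider them within the general model of zero-sum repeated games with signals (cf.\ Chapter IV in Mertens, Sorin and Zamir \cite{MSZ}). A game $\Gamma$ has a finite state space $K$, compact metric action sets $I$ and $J$, a finite set $S$ of public signals, and finite sets $C$ and $D$ of private signals. It also has a payoff function $g:K\to[-1,1]$, an initial law $\pi\in\Delta(K\times S\times C\times D)$, and a jointly continuous transition $q:K\times I\times J\to\Delta(K\times S\times C\times D)$.

First $(k_1,s_1,c_1,d_1)$ is drawn from $\pi$. At stage $t$, player 1 is told $(s_t,c_t)$ and chooses $i_t\in I$, while player 2 is told $(s_t,d_t)$ and chooses $j_t\in J$. Player 2 pays $g_t=g(k_t)$, which is not announced, and $(k_{t+1},s_{t+1},c_{t+1},d_{t+1})$ is drawn from $q(k_t,i_t,j_t)$. The public history and the two private histories at stage $t$ are
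$$p_t=(s_1,\dots,s_t),\qquad a_t=(c_1,i_1,\dots,i_{t-1},c_t),\qquad b_t=(d_1,j_1,\dots,j_{t-1},d_t).$$

$\Gamma$ is \textit{recursive} if there is a set $K^*\subseteq K$ of absorbing states such that $g=0$ outside $K^*$, and every transition from a state of $K^*$ leads to a state of $K^*$ with the same payoff. What the players learn after absorption has no effect on payoffs. $\Gamma$ is played \textit{in the dark} if all signals after the first stage are constant.

A strategy $\sigma$ of player 1 assigns to each $(p_t,a_t)$ a probability with finite support on $I$, and similarly for a strategy $\tau$ of player 2. An \textit{evaluation} is a probability $\theta=(\theta_t)_{t\geq1}$ on the stages. We write $v_\theta$ for the value of the game with payoff $\gamma_\theta(\sigma,\tau)=\EE_{\sigma,\tau}[\sum_t\theta_tg_t]$. The weights $\lambda(1-\lambda)^{t-1}$ give $\gamma_\lambda$ and $v_\lambda$, and uniform weights on $\{1,\dots,n\}$ give $\gamma_n$ and $v_n$. In a recursive game $g_t$ is eventually constant, and we put $\gamma_\infty(\sigma,\tau)=\EE_{\sigma,\tau}[\lim_t g_t]$.

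\medskip
\noindent\textit{Remark}. Finite supports entail no loss. Given $\eta>0$, a player can round his action at stage $t$ to a finite set so fine that $q$ moves by at most $\eta2^{-t}$ in $\ell^1$ norm. Whatever the opponent does, each $\EE[g_t]$ then changes by at most $\eta$. By Kuhn's theorem the rounded strategy is equivalent to a strategy in the above sense. This also yields the existence of $v_\theta$, see Section \ref{sec:rec}.

\begin{definition}
A recursive game has an asymptotic value if $v_n$ and $v_\lambda$ have a common limit as $n\to\infty$ and $\lambda\to0$. It has a limiting-average value if $\sup_\sigma\inf_\tau\gamma_\infty=\inf_\tau\sup_\sigma\gamma_\infty$. It has a uniform value $v$ if, for every $\eps>0$, each player has one strategy that guarantees $v$ up to $\eps$ in all sufficiently long $n$-stage games.
\end{definition}

A uniform value is also a value in the other two senses. When the state is observed, all three exist. For $u\in\RR^K$ equal to $g$ on $K^*$, let $\Phi u(k)$ be the value of the one-shot game at $k$ whose payoff is the expectation of $u$ at the next state.

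\begin{theorem}[Everett \cite{Ev}, Li and Sorin \cite{LS}]\label{thm:ELS}
A recursive game in which both players observe the state has a uniform value. As a function of the initial state, it is the only common point of the closures of the two sets
\begin{align*}
&\{u:\ \Phi u\geq u,\ \text{strictly at every $k\notin K^*$ with } u(k)>0\},\\
&\{u:\ \Phi u\leq u,\ \text{strictly at every $k\notin K^*$ with } u(k)<0\}.
\end{align*}
\end{theorem}

Everett obtained the limiting-average value and its characterization, Sorin \cite{So} the asymptotic value, and Li and Sorin the uniform value. Li and Sorin point out that the actions may be hidden as long as the state is observed. They also note that their proof is confined to finitely many states, since Everett shows that the two closures meet by induction on their number.

When the state is hidden, Rosenberg and Vieille \cite{RV} obtained the asymptotic value for finite recursive games with lack of information on one side. Li and Venel \cite{LV} obtained it whenever one player knows the actions and signals of the other. Both results rest on the equicontinuity of the values with respect to beliefs. Mertens \cite{Me} had conjectured that every finite repeated game has an asymptotic value, but Ziliotto \cite{Zi} disproved this with a game that is not recursive.

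If both the state and the actions are hidden, these arguments lose their state variable. Even in the dark, each player privately knows his own past actions, and the state depends on the two sequences jointly. One has to keep track of the whole information structure, whose size grows without bound.

An \textit{information structure} $z$ is the law of a random vector $(k,p,a,b)$ taking finitely many values, with $k\in K$. A \textit{finite game} is a map $G:K\times U\times V\to[-1,1]$, where $U$ and $V$ are arbitrary finite sets. Let $\val(z,G)$ be the value of the one-shot game in which player 1 learns $(p,a)$ and chooses in $U$, player 2 learns $(p,b)$ and chooses in $V$, and the payoff is $G$. Mertens \cite[Problem 2]{Me} asked whether the functions $\val(\cdot,G)$ are equicontinuous. This amounts to total boundedness for the pseudo-distance $\mathbf d(z,z')=\sup_G|\val(z,G)-\val(z',G)|$, and the answer is negative.

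\begin{theorem}[Gensbittel, P\k{e}ski and Renault \cite{GPR}]\label{thm:GPR}
For $|K|\geq2$, the set of information structures is not totally bounded for $\mathbf d$.
\end{theorem}

We show that this failure requires the two private signals to be more and more strongly dependent. In the dark, without initial signals, the private histories are long but independent. The law of the state given $(a_t,b_t)$ can then be viewed as a colouring of a complete bipartite graph, and a regularity lemma in the spirit of Szemer\'edi \cite{Sz} reduces it to a bounded number of types. The argument needs only a bound on the mutual information, which we denote by $\MI$ and measure with natural logarithms.

\begin{definition}
The dependence of $\Gamma$ is
$$\kappa(\Gamma)=\sup_{\sigma,\tau,t}\ \MI(a_t;b_t\mid p_t),$$
where the mutual information is computed under $\PP_{\sigma,\tau}$.
\end{definition}

\section{Main results and their proofs}

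\begin{theorem}\label{thm:main}
Let $\Gamma$ be a recursive game with $\kappa(\Gamma)<\infty$, for instance a recursive game in the dark. Then $\Gamma$ has an asymptotic value $v$. More precisely, for every $\eps>0$ there is $N$ such that:
\begin{itemize}
\item[i)] for every $\tau$ there is $\sigma$ with $\EE_{\sigma,\tau}[g_t]\geq v-\eps$ at all stages $t$ but at most $N$;
\item[ii)] for every $\sigma$ there is $\tau$ with $\EE_{\sigma,\tau}[g_t]\leq v+\eps$ at all stages $t$ but at most $N$.
\end{itemize}
Consequently $|v_\theta-v|\leq\eps+2N\sup_t\theta_t$ for every evaluation $\theta$, and
$$\sup_\sigma\inf_\tau\gamma_\infty\ \leq\ v\ \leq\ \inf_\tau\sup_\sigma\gamma_\infty .$$
\end{theorem}

\noindent\textit{Remark}. The evaluations need not be monotone. The last two inequalities can both be strict in the dark, so a uniform value cannot be expected (see Section \ref{sec:rem}). Everett's characterization does extend, see Proposition \ref{prop:Ev}.

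\medskip
The hypothesis can often be checked directly on the signals.

\begin{proposition}\label{prop:classes}
One has $\kappa(\Gamma)<\infty$ in each of the following cases, whatever the initial law $\pi$.
\begin{itemize}
\item[a)] (Product signals.) There are maps $\varphi,\psi$ defined on $K$ and nonnegative functions $\alpha,\beta$ such that, under $q(k,i,j)$, the probability that the signals are $(s,c,d)$ and the new state $k'$ satisfies $(\varphi(k'),\psi(k'))=(e,f)$ equals
$$\alpha(\varphi(k),i,e,s,c)\ \beta(\psi(k),j,f,s,d).$$
\item[b)] (One monitored player.) For all $t\geq1$, $s_{t+1}$ determines $j_t$ and $d_{t+1}$.
\item[c)] (Finitely many inspections.) $S$ is a singleton, and there are $I_0\subseteq I$, $J_0\subseteq J$ and an integer $r$ with the following property. The signal $c_{t+1}$ is a fixed blank symbol unless $t$ is one of the first $r$ stages with $i_t\in I_0$, and likewise for $d_{t+1}$ and $J_0$.
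\end{itemize}
\end{proposition}

Games in the dark are case a) with $\varphi$ and $\psi$ constant. Case a) also covers players who receive at every stage conditionally independent private signals on a fixed parameter, and players who each control a private Markov chain. The rest of the state, including absorption, may depend on everything. Case b) contains the games of \cite{RV} and the games with signals of \cite{LV}, and it allows private initial information on both sides.

The following result replaces equicontinuity. It does not involve recursive games.

\begin{theorem}\label{thm:compact}
Fix $K$ and $\kappa\geq0$, and let $\mathcal Z_\kappa$ be the class of information structures with $\MI(a;b\mid p)\leq\kappa$. For every $\eps>0$ there is a finite set $F$ of information structures with the following property. For each $z\in\mathcal Z_\kappa$ there is $\omega_z\in\Delta(F)$ such that
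\begin{equation}\label{eq:net}
\Big|\val(z,G)-\sum_{f\in F}\omega_z(f)\val(f,G)\Big|\leq\eps\qquad\text{for every finite game }G.
\end{equation}
In particular $\mathcal Z_\kappa$ is totally bounded for $\mathbf d$.
\end{theorem}

Finally, the convergence has a quantitative form which involves only the number of states and the bound on the dependence.

\begin{theorem}\label{thm:fluct}
For $\kappa\geq0$ and $\zeta\in(0,1)$ there is an integer $L(|K|,\kappa,\zeta)$ with the following property. In a recursive game with state space $K$ and $\kappa(\Gamma)\leq\kappa$, if $1>\lambda_0>\dots>\lambda_L>0$ and $|v_{\lambda_{l+1}}-v_{\lambda_l}|\geq\zeta$ for all $l<L$, then $L<L(|K|,\kappa,\zeta)$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:compact}}

We first consider structures $(k,a,b)$ without public signal, and write $\law(\cdot\mid\cdot)$ for conditional laws. Let $A$ be a function of $a$, and $B$ a function of $b$. Call the pair $(A,B)$ \textit{$\eps$-sufficient} if
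\begin{equation}\label{eq:suff}
\EE\big\|\law(k,B\mid a)-\law(k,B\mid A)\big\|_1\leq\eps,\qquad
\EE\big\|\law(k,A\mid b)-\law(k,A\mid B)\big\|_1\leq\eps .
\end{equation}
The pair $(a,b)$ may still say much more about $k$ than $(A,B)$ does. But neither player can exploit this once his opponent has decided to use only his summary. This is the content of the next lemma, which is essentially Proposition 14 in the 2019 version of \cite{GPR}.

\begin{lemma}\label{lem:value}
Let $(A,B)$ be $\eps$-sufficient, and let $z$ and $\bar z$ be the laws of $(k,a,b)$ and $(k,A,B)$. Then $\mathbf d(z,\bar z)\leq\eps$.
\end{lemma}

\begin{proof}
Fix $G$, extended bilinearly to mixed actions. Let $y(B)\in\Delta(V)$ be optimal for player 2 in $(\bar z,G)$, and let $x(a)\in\Delta(U)$ be any strategy of player 1 in $(z,G)$. The payoff is
$$\sum_a\PP(a)\sum_{k,B}\PP(k,B\mid a)\,G(k,x(a),y(B)).$$
By (\ref{eq:suff}), replacing $\PP(k,B\mid a)$ by $\PP(k,B\mid A)$ changes this sum by at most $\eps$. The new sum is the payoff in $(\bar z,G)$ of the strategy $\EE[x(a)\mid A]$ against $y$, so it is at most $\val(\bar z,G)$. Hence $\val(z,G)\leq\val(\bar z,G)+\eps$. The reverse inequality is symmetric.
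\end{proof}

The regularity lemma is proved by an increment argument in entropy, a device used by Tao \cite{Ta} in his treatment of Szemer\'edi's lemma.

\begin{lemma}\label{lem:reg}
There is $M=M(|K|,\kappa,\eps)$ such that every $(k,a,b)$ with $\MI(a;b)\leq\kappa$ admits an $\eps$-sufficient pair $(A,B)$ in which $A$ and $B$ each take at most $M$ values.
\end{lemma}

\begin{proof}
For a function $A$ of $a$ and a function $B$ of $b$, put
$$\Psi(A,B)=\MI(A;B)+\MI\big(k;(A,B)\big).$$
By the data processing inequality, $0\leq\Psi\leq\kappa+\ln|K|$. Let $A'$ be a function of $a$ that determines $A$. The chain rule gives
$$\Psi(A',B)-\Psi(A,B)=\MI(A';B\mid A)+\MI(A';k\mid A,B)=\MI\big(A';(k,B)\mid A\big).$$
The last term is the expected relative entropy of $\law(k,B\mid A')$ with respect to $\law(k,B\mid A)$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pinsker}
\Psi(A',B)-\Psi(A,B)\geq\tfrac12\Big(\EE\big\|\law(k,B\mid A')-\law(k,B\mid A)\big\|_1\Big)^2 .
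\end{equation}

Start with $A$ and $B$ constant. Suppose that at some step each takes at most $n$ values and the first inequality in (\ref{eq:suff}) fails. The vector $\law(k,B\mid a)$ lies in $[0,1]^{n|K|}$. Cover this cube by a grid of disjoint half-open cubes of side $\eps/(2n|K|)$. These cells are convex, have $\ell^1$ diameter at most $\eps/2$, and number at most $(1+2n|K|/\eps)^{n|K|}$.

Let $A'$ consist of $A$ and of the cell containing $\law(k,B\mid a)$. The vector $\law(k,B\mid A')$ is an average of vectors of that cell, so it is within $\eps/2$ of $\law(k,B\mid a)$. Hence the expectation in (\ref{eq:pinsker}) exceeds $\eps/2$, and replacing $A$ by $A'$ raises $\Psi$ by more than $\eps^2/8$. If the second inequality in (\ref{eq:suff}) fails, refine $B$ in the same way.

The procedure stops at an $\eps$-sufficient pair after at most $8(\kappa+\ln|K|)/\eps^2$ steps. Each step multiplies the bound $n$ by at most $(1+2n|K|/\eps)^{n|K|}$, which gives $M$.
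\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Put $\eta=\eps/4$ and $M=M(|K|,\kappa/\eta,\eta)$. Let $F$ be a finite $\eta$-net of $\Delta(K\times\{1,\dots,M\}^2)$ for the $\ell^1$ norm. On this simplex $\mathbf d$ is bounded by the $\ell^1$ distance, since $|G|\leq1$.

Let $z\in\mathcal Z_\kappa$, and let $z_p$ be the law of $(k,a,b)$ given $p$. As $p$ is public,
$$\val(z,G)=\sum_p\PP(p)\val(z_p,G).$$
By Markov's inequality, with probability at least $1-\eta$ the mutual information of $a$ and $b$ under $z_p$ is at most $\kappa/\eta$. For such $p$, Lemmas \ref{lem:value} and \ref{lem:reg} provide $f_p\in F$ with $\mathbf d(z_p,f_p)\leq2\eta$. For the other $p$, take any $f_p\in F$; then $\mathbf d(z_p,f_p)\leq2$. The law $\omega_z$ of $f_p$ satisfies (\ref{eq:net}). Total boundedness follows from $\mathbf d(z,z')\leq2\eps+\|\omega_z-\omega_{z'}\|_1$.
\end{proof}

\subsection{The recursive structure}\label{sec:rec}

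For an information structure $z$, let $\Gamma(z)$ be the game in which the initial state and the initial signals are drawn from $z$. Fix $\theta$ and $\eta>0$, and choose $n$ with $\sum_{t>n}\theta_t\leq\eta$. Restrict the actions to the finite sets of the Remark in Section 1. Let $U$ and $V$ be the resulting finite sets of pure plans for $n$ stages, a plan specifying the actions as functions of the signals received after stage 1. Let $G$ be the expectation of $\sum_{t\leq n}\theta_tg_t$ given the initial state and the two plans.

By rounding the actions of the opponent, one sees that an optimal strategy in $(z,G)$ guarantees $\val(z,G)$ up to $2\eta$ in $\Gamma(z)$. So the value $v_\theta(z)$ exists, and $v_\theta(\cdot)$ is a uniform limit of functions $\val(\cdot,G)$. In particular it satisfies (\ref{eq:net}).

From now on $\Gamma$ is recursive and $\kappa(\Gamma)\leq\kappa$. Let $Z\subseteq\mathcal Z_\kappa$ be the set of the laws of $(k_t,p_t,a_t,b_t)$, for all $t$, $\sigma$ and $\tau$. Write $\|\cdot\|$ for the supremum norm on $Z$. By (\ref{eq:net}),
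$$\|v_\theta-v_{\theta'}\|\leq2\eps+\max_{f\in F}|v_\theta(f)-v_{\theta'}(f)|.$$
Dividing $[-1,1]^F$ into small cubes, we obtain the following.

\begin{lemma}\label{lem:cover}
For every $\eps>0$, the family $\{v_\theta\}$ is covered by finitely many sets of diameter at most $\eps$ for $\|\cdot\|$. Their number can be bounded in terms of $|K|$, $\kappa$ and $\eps$ only.
\end{lemma}

At $z\in Z$, a \textit{rule} $x$ of player 1 assigns to each $(p,a)$ a probability with finite support on $I$. Rules $y$ of player 2 are defined likewise. Let $Q(z,x,y)\in Z$ be the information structure at the next stage. For a bounded function $u$ on $Z$, put
$$\Phi^-u(z)=\sup_x\inf_y u(Q(z,x,y)),\qquad\Phi^+u(z)=\inf_y\sup_x u(Q(z,x,y)).$$
Both operators are monotone and nonexpansive. Let $g(z)$ be the expectation of $g(k)$ under $z$, and let $m(z)$ be the probability of $K^*$. For $\lambda\in(0,1)$ one has the recursive formula (cf.\ Theorem IV.3.2 in \cite{MSZ})
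\begin{equation}\label{eq:shapley}
v_\lambda=\lambda g+(1-\lambda)\Phi^-v_\lambda=\lambda g+(1-\lambda)\Phi^+v_\lambda .
\end{equation}
To check it, split an $\eta$-optimal strategy of player 1 in $\Gamma(z)$ into its first rule $x$ and its continuation $\sigma'$. For any rule $y$, the strategy $\sigma'$ guarantees $(v_\lambda(z)-\eta-\lambda g(z))/(1-\lambda)$ in $\Gamma(Q(z,x,y))$. Hence $v_\lambda\leq\lambda g+(1-\lambda)\Phi^-v_\lambda$. Symmetrically $v_\lambda\geq\lambda g+(1-\lambda)\Phi^+v_\lambda$, and $\Phi^-\leq\Phi^+$ gives equality.

Along a play, $\one_{K^*}(k_t)\pm g(k_t)$ is zero until absorption, and is a nonnegative constant afterwards. Therefore
\begin{equation}\label{eq:mono}
m+g,\quad m-g\quad\text{and}\quad m\quad\text{do not decrease from $z$ to $Q(z,x,y)$}.
\end{equation}
This is the only property of recursive games that we use.

\medskip
\noindent\textit{Remark}. We do not condition on non-absorption, because conditioning on an unlikely event can make independent histories strongly dependent. As a result the game on $Z$ is not itself recursive, and the theorems of \cite{RV,LV} do not apply to it.

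\subsection{Proof of Theorem \ref{thm:main}}

For a bounded function $u$ on $Z$, and for $\delta>0$ and $\rho\geq0$, consider the condition
\begin{equation}\label{eq:sub}
\Phi^-u\geq u-\rho\ \text{ on }Z,\qquad\Phi^-u\geq u+\delta\ \text{ on }\{u>g\}.
\end{equation}
Let $\xi^+$ be the set of functions that satisfy it with $\rho=0$ and some $\delta>0$. Let $\xi^-$ be the set of bounded $u$ such that $\Phi^+u\leq u$ on $Z$ and, for some $\delta>0$, $\Phi^+u\leq u-\delta$ on $\{u<g\}$. These are the analogues of Everett's sets. The case $\rho>0$ is needed only for Theorem \ref{thm:fluct}.

\begin{lemma}\label{lem:reply}
Let $u$ satisfy (\ref{eq:sub}), and put $R=\sup u-\inf u$. Let $z\in Z$, $\eta>0$, and let $\tau$ be a strategy in $\Gamma(z)$. There is a strategy $\sigma$ such that, for every $n$,
$$\EE_{\sigma,\tau}[g_t]\geq u(z)-n\rho-\eta$$
holds at all stages $t\leq n$ but at most $(R+n\rho+\eta)/\delta$.
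\end{lemma}

\begin{proof}
Let $y_t$ be the rule of $\tau$ at stage $t$, and let $z_1=z$. Given $z_t$, choose a rule $x_t$ that attains the supremum in $\Phi^-u(z_t)$ up to $\eta2^{-t}$, and put $z_{t+1}=Q(z_t,x_t,y_t)$. The rules $x_t$ form a strategy $\sigma$. Under $(\sigma,\tau)$ the information structure at stage $t$ is $z_t$, so $\EE_{\sigma,\tau}[g_t]=g(z_t)$. By (\ref{eq:sub}),
$$u(z_{t+1})\geq u(z_t)-\rho-\eta2^{-t}+\delta\,\one\{u(z_t)>g(z_t)\}.$$
Summing over $t\leq n$ shows that $u(z_t)>g(z_t)$ at no more than $(R+n\rho+\eta)/\delta$ of these stages. At the others, $g(z_t)\geq u(z_t)\geq u(z)-n\rho-\eta$.
\end{proof}

The next lemma takes the place of Everett's induction. The underlying idea is to alternate between a discounted optimal strategy and a strategy that preserves a limit value, as in Rosenberg and Vieille \cite{RV}, Solan and Vieille \cite{SV} and Li and Venel \cite{LV}. Here the alternation is expressed by one function, in which the term $\eps m$ compensates for the movements of $g$.

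\begin{lemma}\label{lem:glue}
Let $\eps,\lambda\in(0,1)$ and $\rho\geq0$. Let $w:Z\to[-1,1]$ satisfy $\Phi^-w\geq w-\rho$ and $\|w-v_\lambda\|\leq\eps^2$. Define
$$w'=v_\lambda+\eps(v_\lambda-g-2\eps),\qquad u=\max\{w,w'\}+\eps m-5\eps .$$
Then $w-5\eps\leq u\leq w$, and $u$ satisfies (\ref{eq:sub}) with $\delta=\lambda\eps$.
\end{lemma}

\begin{proof}
The bounds on $u$ follow from $w'-w\leq\eps^2+\eps(2-2\eps)\leq2\eps$ and $0\leq m\leq1$. Fix $z\in Z$. There are two cases.
\begin{itemize}
\item Suppose $w'(z)\geq w(z)$. Then $\eps(v_\lambda-g-2\eps)\geq-\eps^2$ at $z$, that is, $v_\lambda(z)-g(z)\geq\eps$. By (\ref{eq:shapley}),
$$\Phi^-v_\lambda(z)=v_\lambda(z)+\frac{\lambda}{1-\lambda}\big(v_\lambda(z)-g(z)\big)\geq v_\lambda(z)+\lambda\eps .$$
Moreover $u\geq(1+\eps)v_\lambda+\eps(m-g)-2\eps^2-5\eps$ on $Z$, with equality at $z$. With (\ref{eq:mono}), this gives $\Phi^-u(z)\geq u(z)+\lambda\eps$.

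\item Suppose $w'(z)<w(z)$. Then $v_\lambda(z)-g(z)<3\eps$, so $w(z)<g(z)+4\eps$ and $u(z)<g(z)$. Moreover $u\geq w+\eps m-5\eps$ on $Z$, with equality at $z$. With (\ref{eq:mono}), this gives $\Phi^-u(z)\geq u(z)-\rho$.
\end{itemize}
In both cases (\ref{eq:sub}) holds at $z$.
\end{proof}

Exchanging the players and replacing $g$ by $-g$ preserves (\ref{eq:shapley}) and (\ref{eq:mono}). So both lemmas have counterparts for player 2.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cover}, there is a sequence $\lambda_n\to0$ along which $v_{\lambda_n}$ converges uniformly on $Z$ to some function $w$. By (\ref{eq:shapley}), $\Phi^-w=\Phi^+w=w$.

Fix $\eps\in(0,1)$ and choose $\lambda\in(0,1)$ with $\|v_\lambda-w\|\leq\eps^2$. Lemma \ref{lem:glue} with $\rho=0$ gives $u\in\xi^+$ with $w-5\eps\leq u\leq w$. Apply Lemma \ref{lem:reply} with $\eta=\eps$, and put $N=8/(\lambda\eps)$. For every $z\in Z$ and every $\tau$ in $\Gamma(z)$, we obtain $\sigma$ such that
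$$\EE_{\sigma,\tau}[g_t]\geq w(z)-6\eps\quad\text{at all stages but at most }N .$$
The symmetric statement holds for player 2. As $\eps$ is arbitrary, this proves i) and ii) with $v=w(\pi)$.

Each exceptional stage lowers $\gamma_\theta$ by at most $2\sup_t\theta_t$. Since $v_\theta(z)=\inf_\tau\sup_\sigma\gamma_\theta$, we get a lower bound on $v_\theta(z)$, and by symmetry
\begin{equation}\label{eq:unif}
\|v_\theta-w\|\leq6\eps+2N\sup_t\theta_t .
\end{equation}
In particular $v_n$ and $v_\lambda$ converge to $w$. The inequalities on $\gamma_\infty$ follow from i) and ii), because $\gamma_\infty(\sigma,\tau)=\lim_t\EE_{\sigma,\tau}[g_t]$.
\end{proof}

\begin{proposition}\label{prop:Ev}
In a recursive game with $\kappa(\Gamma)<\infty$, the limit $w$ of $v_\lambda$ on $Z$ is characterized by $\{w\}=\overline{\xi^+}\cap\overline{\xi^-}$, where closures are taken for the supremum norm.
\end{proposition}

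\begin{proof}
The previous proof shows that $w\in\overline{\xi^+}$. By Lemma \ref{lem:reply} and (\ref{eq:unif}), every $u\in\xi^+$ satisfies $u\leq\lim v_\lambda=w$. Symmetrically $w\in\overline{\xi^-}$, and every $u\in\xi^-$ satisfies $u\geq w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fluct}}

Put $\eps=\zeta/40$. We first show that, for discount factors $\lambda,\mu,\nu\in(0,1)$,
\begin{equation}\label{eq:between}
\|v_\lambda-v_\mu\|\leq\eps^2\ \text{ and }\ \mu/\eps^2\leq\nu\leq\eps^2\lambda\quad\Longrightarrow\quad\|v_\nu-v_\mu\|\leq17\eps .
\end{equation}
By (\ref{eq:shapley}), $\Phi^-v_\mu\geq v_\mu-2\mu$. Apply Lemma \ref{lem:glue} with $w=v_\mu$ and $\rho=2\mu$, then Lemma \ref{lem:reply} with $\eta=\eps$ and $n=\lceil\eps/\mu\rceil$. As $\mu\leq\eps^4$, we have $n\rho\leq3\eps$. So against any $\tau$ in $\Gamma(z)$, player 1 obtains $\EE[g_t]\geq v_\mu(z)-9\eps$ at all stages $t\leq n$ but at most $3/(\lambda\eps)$.

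For the discount factor $\nu$, these exceptional stages have total weight at most $3\nu/(\lambda\eps)\leq3\eps$. The stages after $n$ have weight $(1-\nu)^n\leq1/(n\nu)\leq\eps$. Hence $v_\nu\geq v_\mu-9\eps-8\eps$. The upper bound is symmetric, which proves (\ref{eq:between}).

Next, if $\lambda'<\lambda$, each weight of the $\lambda'$-discounted evaluation is at least $\lambda'/\lambda$ times the corresponding weight for $\lambda$. Thus $|v_\lambda-v_{\lambda'}|\leq2(1-\lambda'/\lambda)$, and the sequence in the theorem satisfies $\lambda_{l+1}\leq(1-\zeta/2)\lambda_l$. Choose $r$ with $(1-\zeta/2)^r\leq\eps^2$. Let $M$ be the bound given by Lemma \ref{lem:cover} for the diameter $\eps^2$.

Suppose that $L\geq M(2r+1)$. Among the $M+1$ indices $0,\,2r+1,\dots,M(2r+1)$, there are two, $l<l'$, with $\|v_{\lambda_l}-v_{\lambda_{l'}}\|\leq\eps^2$. Both $\lambda_{l+r}$ and $\lambda_{l+r+1}$ lie in $[\lambda_{l'}/\eps^2,\eps^2\lambda_l]$. By (\ref{eq:between}), the corresponding values differ by at most $34\eps<\zeta$, a contradiction. So one can take $L(|K|,\kappa,\zeta)=M(2r+1)$. \qed

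\subsection{Proof of Proposition \ref{prop:classes}}

Fix $\sigma$, $\tau$ and $t$.

a) Let $\tilde a$ consist of $a_t$ and $(\varphi(k_l))_{l\leq t}$, and let $\tilde b$ consist of $b_t$ and $(\psi(k_l))_{l\leq t}$. The probability of $(k_1,p_t,\tilde a,\tilde b)$ is the product of $\pi(k_1,s_1,c_1,d_1)$, of factors $\sigma$ and $\alpha$ that depend only on $(p_t,\tilde a)$, and of factors $\tau$ and $\beta$ that depend only on $(p_t,\tilde b)$. So $a_t$ and $b_t$ are independent given $(p_t,k_1,c_1)$, and
$$\MI(a_t;b_t\mid p_t)\leq\MI\big((k_1,c_1);b_t\mid p_t\big)+\MI(a_t;b_t\mid p_t,k_1,c_1)\leq\ln(|K||C|).$$

b) Here $b_t$ is a function of $(p_t,d_1)$, so $\MI(a_t;b_t\mid p_t)\leq\ln|D|$.

c) Let $P_1$ be the law that $a_t$ would have under $\sigma$ if the initial signal and the at most $r$ inspection signals were independent and uniform on $C$. Define $P_2$ in the same way for $b_t$. The true probability of $(a_t,b_t)$ is at most the product of the probabilities that $\sigma$ and $\tau$ give to the actions in these histories. Hence $\law(a_t,b_t)\leq(|C||D|)^{r+1}P_1\otimes P_2$. Mutual information is the least relative entropy with respect to a product law, so $\MI(a_t;b_t)\leq(r+1)\ln(|C||D|)$. \qed

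\section{Concluding remarks}\label{sec:rem}

\quad\ 1. The uniform value of Theorem \ref{thm:ELS} is lost in the dark, and the asymptotic value of a game with rational data can be transcendental. Let each player have two actions, Wait and Stop. There are three nonabsorbing states $k^1,k^2,k^3$ and three absorbing states $1^*,0^*,-1^*$, named after their payoffs. The initial state is $k^1$ or $k^2$ with equal probabilities, and there is no signal. The state changes only as follows:
\begin{itemize}
\item from $k^1$ to $1^*$ if player 1 stops;
\item from $k^2$ to $0^*$ if player 2 stops, and to $k^3$ if only player 1 stops;
\item from $k^3$ to $-1^*$ if player 2 stops.
\end{itemize}
Let $T_1,T_2\leq\infty$ be the first stages at which the players stop. Then
$$2\gamma_\infty=\PP(T_1<\infty)-\PP(T_1<T_2<\infty).$$
Against a given strategy, each player does almost as well as possible by stopping at a very late stage. This gives $\sup\inf\gamma_\infty=0$ and $\inf\sup\gamma_\infty=1/2$. So there is no limiting-average value and no uniform value.

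With $x=(1-\lambda)^{T_1}$ and $y=(1-\lambda)^{T_2}$, we have $2\gamma_\lambda=\EE[x-y\one\{y<x\}]$. This is a discrete version of the minimax regret pricing game of Bergemann and Schlag \cite{BS}, whose solution we borrow. Let player 2 draw $Y$ with density $1/y$ on $[1/e,1]$, and stop at the first stage $t$ with $(1-\lambda)^t\leq Y$. Then $Y-\lambda\leq y\leq Y$, so against any $x$,
$$2\gamma_\lambda\leq x-\EE[Y\one\{Y<x\}]+\lambda\leq1/e+\lambda .$$
Let player 1 draw $X\in[1/e,1]$ with $\PP(X>y)=1/(ey)$ for $y\in[1/e,1)$, and stop in the same way. As $\EE[X]=2/e$, against any $y$,
$$2\gamma_\lambda\geq\EE[X]-\lambda-y\,\PP(X>y)\geq1/e-\lambda .$$
Hence $v=1/(2e)$.

\medskip
2. Theorem \ref{thm:fluct} cannot be improved to a computable rate of convergence. With a single player in the dark and absorbing payoffs $0$ and $1$, the asymptotic value is the supremum of the acceptance probabilities of a probabilistic automaton. No algorithm approximates this quantity (Madani, Hanks and Condon \cite{MHC}), whereas $v_n$ is computable for finite games with rational data.

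\medskip
3. The assumption that $\Gamma$ is recursive cannot be dropped from Theorem \ref{thm:main}. The counterexample of Ziliotto \cite{Zi} has public signals and observed actions, hence dependence zero. The assumption can be relaxed, since it is used only through (\ref{eq:mono}). Suppose that the payoff changes at most $r$ times along every play. Add to the state a hidden counter of these changes, let $m$ be its expectation divided by $r$, and divide $g$ by $2r$. Then (\ref{eq:mono}) holds, so Theorem \ref{thm:main} extends to such games when their dependence is finite.

\medskip
4. By Lemma \ref{lem:value}, it is enough to bound the mutual information of summaries of the private histories that are $0$-sufficient given the public history. When the state is public, constant summaries have this property. The proof therefore also covers the asymptotic value in the setting of Theorem \ref{thm:ELS}, with arbitrary finite signals on actions. Some restriction on dependence is needed in Theorem \ref{thm:compact}, by Theorem \ref{thm:GPR}, and we make no claim about recursive games with unrestricted signals.

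\end{document}
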